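\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}[lemma]{\bf Theorem}
\newtheorem{corollary}[lemma]{\bf Corollary}
\newtheorem{proposition}[lemma]{\bf Proposition}
\newtheorem{definition}[lemma]{\bf Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\rel}[1]{\mathrel{\Theta_{#1}}}

\begin{document}

\title{\textbf{Commutative Information Algebras: \\ Complexity of Identities and \\ Limits of Finite Axiomatization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information algebra describes how pieces of information are combined and how the part bearing on a question is extracted. Algebraically, it is a semilattice with commuting existential quantifiers. The motivating examples are the multivariate algebras, which consist of all relations on $n$ variables. For fixed $n$, an identity between terms built from combination and extraction can be tested in these examples in polynomial time. We show that passing to axioms changes this drastically. There is a constant $n_0$ such that, for every $n\geq n_0$, the identities of this kind which follow from the axioms of information algebras form a PSPACE-complete set. Moreover, the set remains PSPACE-hard after adding \emph{any} finite number of first-order axioms true in all subalgebras of multivariate algebras, even axioms involving union and complement. The hard identities all hold in the multivariate algebras: each equates two join tree computations of the same answer. For the original axioms we also show that the problem, which is polynomial for two extraction operators, is NP-complete for three. It stays in PSPACE when unions and arbitrarily many operators are allowed.
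\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Overview}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The axioms of information algebras isolate a few properties of combination and extraction, so that a method of inference can be justified once and then used in every instance \cite{kohlas03}. Their model is the \textit{multivariate algebra}. There, information is a relation on $n$ variables, combination is intersection, and extraction eliminates variables. Kohlas and Schmid \cite{ks} ask how closely the abstract algebras resemble the concrete ones. They prove that every commutative information algebra is an algebra of sets in which extraction is saturation along commuting equivalence relations. These relations, however, need not come from the coordinates of a product.

Two questions follow. How difficult is it to recognize that the axioms justify replacing one computation by another? And can further axioms make the abstract theory behave like the multivariate one? We answer both in terms of \textit{pure} identities, those between terms built from generators and the unit by combination and extraction. For fixed $n$, the pure identities of the multivariate algebras can be recognized in polynomial time.

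Section \ref{sec:algebras} introduces the algebras and their terms. It also describes the \textit{regular frames}, which imitate a product for a bounded number of steps. Section \ref{sec:deciding} shows that the complement-free identities of information algebras can be recognized in polynomial space, whatever the number of operators. For three operators the problem for pure identities is NP-complete. Since it is polynomial for two, this locates the point at which it becomes hard.

The main result is Theorem \ref{main} in Section \ref{sec:hard}. There is a constant $n_0$ with the following property. Let $n\geq n_0$, and add to the axioms of information algebras any finite set of first-order sentences true in all subalgebras of multivariate algebras. The sentences may use union and complement. Then the pure identities implied by the enlarged system form a PSPACE-hard set. In particular, the word problem for free information algebras is PSPACE-complete. We do not optimize $n_0$, and for $3<n<n_0$ we prove only that the word problem is NP-hard and lies in PSPACE.

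The proof compares two ways of evaluating one combination of pieces of information, along two different tree decompositions. The axioms permit local changes of a decomposition, and we make such changes simulate changes of letters in a word. To defeat additional axioms, each letter is stored along a long stretch of the tree. A freely constructed regular frame then separates two decompositions whose words cannot be transformed into each other.

The closest earlier results belong to algebraic logic. Boolean information algebras with $n$ operators are the diagonal-free cylindric algebras of \cite{hmt}. For $n\geq3$ the representable ones are not finitely axiomatizable \cite{johnson}, and their equational theory, with complement, is undecidable \cite{maddux}. The semilattice reducts were studied in connection with database dependencies \cite{yp,duentsch}. Hodkinson and Mikul\'as \cite{hm} showed that, for $n\geq 3$, neither the class of representable ones nor its equational theory is finitely axiomatizable. So every finite system misses some multivariate identity. Our theorem adds that, for large $n$, it is PSPACE-hard to tell which ones it misses. In modal logic, pure entailments are known as strictly positive implications \cite{kikot}, and Corollary \ref{modal} restates the theorem in these terms.

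Related calculi have been analysed by means of graphs of bounded treewidth. Examples are the decidability of the theory of allegories \cite{pv}, the finite presentation of graphs of treewidth three \cite{dhp}, and the optimal rewriting of formulas \cite{cm24}. With an unbounded supply of variables, conjunctive queries have a complete algebraic calculus \cite{bss}. In all these settings variables can be renamed. Information algebras have no renaming, and our lower bounds exploit this. We know of no earlier determination of the complexity of their identities.

Throughout, $|t|$ is the length of a term $t$, and hardness refers to polynomial-time many-one reductions. Once values of the generators are fixed, we use the same symbol for a term and its value.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algebras, Frames and Terms} \label{sec:algebras}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

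\subsection{Structures}

{\em Algebras}

\smallskip

Fix $n\geq1$ and call the numbers $1,\ldots,n$ \emph{colours}. An \emph{$n$-algebra} is a commutative idempotent semigroup $(\Phi;\cdot,1,0)$ with unit $1$ and null $0$, together with operators $\eps_1,\ldots,\eps_n$ satisfying
\[
\eps_c0=0,\qquad \phi\cdot\eps_c\phi=\phi,\qquad
\eps_c(\eps_c\phi\cdot\psi)=\eps_c\phi\cdot\eps_c\psi,\qquad
\eps_c\eps_d\phi=\eps_d\eps_c\phi .
\]
Composites of the operators obey the same laws \cite[Section 2.1]{ks}. Thus an $n$-algebra is a commutative information algebra with $n$ named generators for its semigroup of extraction operators. An identity containing $n$ operator variables holds in all commutative information algebras iff it holds in all $n$-algebras when these variables are read as $\eps_1,\ldots,\eps_n$.

We write $\phi\vdash\psi$, and say that $\phi$ \emph{entails} $\psi$, if $\phi\cdot\psi=\phi$. This is the converse of the information order. Combination and extraction are monotone for it. An $n$-algebra is \emph{distributive} if $\vdash$ is the order of a distributive lattice whose second operation, written $+$, is preserved by every $\eps_c$. It is \emph{Boolean} if this lattice is also complemented. We therefore have three signatures: the plain one, the one with $+$, and the one with $+$ and complement.

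\bigskip

{\em Frames}

\smallskip

A \emph{frame} $F$ is a nonempty set $U$ of \emph{points} with equivalence relations $\Theta_1,\ldots,\Theta_n$. Let $P(F)$ be the Boolean algebra of subsets of $U$, with intersection as $\cdot$, union as $+$, and saturation by $\Theta_c$ as $\eps_c$. Entailment in $P(F)$ is inclusion. The frame is \emph{commutative} if its relations commute under the relational product $\star$. In that case $P(F)$ is a Boolean $n$-algebra. A commutative frame is \emph{connected} if $\Theta_1\star\cdots\star\Theta_n=U\times U$.

The frame is \emph{multivariate} if $U=V_1\times\cdots\times V_n$ and $\Theta_c$ relates the tuples which agree outside coordinate $c$. The sets $V_c$ may be infinite. We then call $P(F)$, in any of the three signatures, a \emph{multivariate algebra}.

We use the general representation theorem of Kohlas and Schmid \cite[Section 2.4]{ks} in the following form.

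\begin{theorem}[Kohlas and Schmid] \label{rep}
For every $n$-algebra $\Phi$ with $0\neq1$ there is a commutative frame $F$ on $\Phi\setminus\{0\}$ such that $\psi\mapsto\{\phi\neq0:\phi\vdash\psi\}$ embeds $\Phi$ into $P(F)$, in the plain signature.
\end{theorem}

\subsection{Terms} \label{subsec:terms}

A term is \emph{pure} if it is built from generators and $1$ by combination and extraction. A term without complement has a finite set of pure \emph{branches}. They are obtained by choosing one summand at every occurrence of $+$ and discarding the results which contain $0$. In a distributive algebra every such term is the sum of its branches. The next lemma is the analogue of a familiar fact on unions of database queries \cite{sy}.

\begin{lemma} \label{branches}
For terms $t,s$ without complement the following are equivalent:

(i) $t\vdash s$ holds in all distributive $n$-algebras;

(ii) $t\vdash s$ holds in all Boolean $n$-algebras;

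(iii) for each branch $t'$ of $t$ there is a branch $s'$ of $s$ such that $t'\vdash s'$ holds in all $n$-algebras.
\end{lemma}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii) and apply Theorem \ref{rep} to the free $n$-algebra. A branch $t'$ is a nonzero element of it, hence a point of $F$. This point lies in the value of $t'$ in $P(F)$, and so in the value of some branch $s'$. That means $t'\vdash s'$ in the free algebra.
\end{proof}

Every pure term has a rooted \emph{tree}, whose nodes are labelled by sets of generators and whose edges are coloured. A generator gives one node with that label, and $1$ gives one unlabelled node. Combination identifies two roots and unites their labels. The operator $\eps_c$ adds a new root, joined to the old one by a $c$-edge.

Suppose the generators have values in $P(F)$. A \emph{match} of $t$ at a point $u$ maps the nodes to points so that the root goes to $u$, nodes labelled $x$ go into the value of $x$, and the ends of a $c$-edge go to $\Theta_c$-related points. By induction, $u\in t$ iff $t$ has a match at $u$. Let $F(t)$ be the frame on the nodes of $t$ in which $\Theta_c$ is generated by the $c$-edges. We interpret the generators in it by the labels.

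The \emph{vertices of $t$ of colour $c$} are the components of its tree after deletion of the $c$-edges. Each node thus determines a \emph{tuple}, consisting of one vertex of each colour. The tuples at the ends of a $c$-edge differ exactly in colour $c$. The following is the argument of \cite{cm77}.

\begin{proposition} \label{multi}
For fixed $n$, it can be decided in polynomial time whether a pure identity holds in all multivariate algebras.
\end{proposition}

\begin{proof}
It suffices to treat $t\vdash s$. Let $V_c$ be the set of vertices of $t$ of colour $c$. In $V_1\times\cdots\times V_n$, interpret $x$ by the tuples of the nodes labelled $x$. The root tuple lies in $t$, so it lies in $s$ if the entailment is valid. Conversely, suppose it lies in $s$. A match of $t$ in any multivariate frame amounts to an assignment of values to the vertices of $t$. This assignment carries the match of $s$ to a match at the same point. So we only have to evaluate $s$ in a frame with at most $|t|^n$ points.
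\end{proof}

\subsection{Regular Frames}

The following notions adapt the step-by-step method of algebraic logic, as presented in \cite{hh}.

A \emph{grid} in a frame $F$ is a map $g:V_1\times\cdots\times V_n\to U$, with the $V_c$ finite, nonempty and disjoint, which sends each $c$-line into a $\Theta_c$-class. Here a \emph{$c$-line} is a maximal set of tuples agreeing outside coordinate $c$. The elements of $V_c$ are the \emph{vertices} of $g$ of colour $c$, so a line is determined by $n-1$ vertices. For a tuple $\tau$ and a vertex $v$, let $\tau[v]$ result from putting $v$ in the place of its colour.

\begin{definition}
A connected commutative frame is {\em $N$-regular} if it has a family $\mathcal G$ of grids such that:

(i) every point is the image of a grid in $\mathcal G$ with a single tuple;

(ii) if $g\in\mathcal G$ has fewer than $N$ vertices and $g(\tau)\rel{c}u$, then $g$ has an extension $g^+\in\mathcal G$ by one new vertex $v$ of colour $c$, with $g^+(\tau[v])=u$.
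\end{definition}

Call a first-order sentence, in one of the three signatures, \emph{sound} if it holds in all subalgebras of multivariate algebras of that signature. For instance, every identity or quasi-identity of the multivariate algebras is sound.

\begin{lemma} \label{sound}
For every sound sentence there is an $N$ such that the sentence holds in $P(F)$ for all $N$-regular frames $F$.
\end{lemma}

\begin{proof}
An ultraproduct of multivariate algebras embeds into the multivariate algebra over the ultraproducts of the coordinate sets. Hence the algebras embeddable into multivariate algebras form a universal class. By compactness we may assume that the sentence is $\forall\bar x\,\chi$, where $\chi$ is a Boolean combination of equations.

Suppose that, for infinitely many $N$, some values of $\bar x$ in an $N$-regular frame falsify $\chi$. We may assume that the same equations of $\chi$ are true in all these cases. The \emph{type} of a point is the set of subterms of $\chi$ whose values contain it. For each false equation choose a point at which its sides differ. By connectedness, a bounded number of extensions yields a grid in $\mathcal G$ whose image contains all these points.

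A \emph{demand} in a grid $g$ is a pair $(\tau,\eps_c\theta)$ with $\eps_c\theta$ in the type of $g(\tau)$. It can be met by an extension in which $\tau[v]$ goes to a point of $\theta$. Meet the demands in the order in which they arise, breaking ties by a fixed rule, until none is left or the grid has $N$ vertices. Number the vertices in order of creation, and record only the types of the tuples. There are finitely many possible records at each stage. So either the process ends somewhere with no demand left, or K\"onig's lemma gives an infinite increasing sequence of records.

In both cases we obtain a product $V_1\times\cdots\times V_n$ whose tuples carry types and in which all demands are met. The types respect the Boolean operations. If $\theta$ belongs to one type on a $c$-line, then $\eps_c\theta$ belongs to all types on that line. Interpret each generator by the tuples whose types contain it. By induction, the same description then holds for every subterm of $\chi$. The true equations remain true and the false ones remain false. So $\chi$ fails in a multivariate algebra, a contradiction.
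\end{proof}

The next consequence is classical in the Boolean setting \cite{hmt}.

\begin{corollary} \label{two}
For $n\leq2$, a pure identity holds in all $n$-algebras iff it holds in all multivariate algebras.
\end{corollary}

\begin{proof}
A commutative frame is a disjoint union of connected ones. By Theorem \ref{rep} and Lemma \ref{sound}, it suffices to show that all grids in such a frame can be extended as in (ii). For $n=1$ this is trivial. For $n=2$ let, say, $u\rel1 g(x_0,y_0)$, and put $g^+(v,y_0)=u$. For $y\neq y_0$ we have $u\rel1 g(x_0,y_0)\rel2 g(x_0,y)$. Commutativity provides a point $g^+(v,y)$ with $u\rel2 g^+(v,y)\rel1 g(x_0,y)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deciding Identities} \label{sec:deciding}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section \emph{valid} means true in all $n$-algebras, or in all distributive ones if $+$ occurs.

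\subsection{A General Decision Procedure}

\begin{theorem} \label{upper}
Validity of identities without complement can be decided in polynomial space, even when $n$ is part of the input.
\end{theorem}

\begin{proof}
Branches can be enumerated in polynomial space. By Lemma \ref{branches} it therefore suffices to decide $t\vdash s$ for pure terms. For a nonempty set $I$ of colours, treat the composite $\eps_I$ of the corresponding operators as one symbol. Consider the following rules, applicable to any subterm:
\begin{enumerate}
\item[(a)] $\phi\cdot\psi\to\psi\cdot\phi$ and $(\phi\cdot\psi)\cdot\chi\leftrightarrow\phi\cdot(\psi\cdot\chi)$;
\item[(b)] $\phi\to1$, $\ \phi\to\phi\cdot\phi$ and $\phi\to\eps_I\phi$;
\item[(c)] $\eps_I(\eps_I\phi\cdot\psi)\leftrightarrow\eps_I\phi\cdot\eps_I\psi$;
\item[(d)] $1\cdot\phi\leftrightarrow\phi$, $\ \phi\cdot1\leftrightarrow\phi$, $\ \eps_I1\leftrightarrow1$ and $\eps_I\eps_J\phi\leftrightarrow\eps_{I\cup J}\phi$.
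\end{enumerate}
Each step is a valid entailment. Conversely, pure terms modulo mutual rewriting, with a null adjoined, form an $n$-algebra. So if $t\vdash s$ is valid, then $t$ rewrites to $t\cdot s$ and further to $s$. We show that the intermediate terms can be kept short.

Let $s$ have $m$ occurrences of generators. In every rule, each of $\phi,\psi,\chi$ that appears in the result appears exactly once in the term being replaced. So each occurrence of a generator in a derivation has a unique ancestor in the preceding term. Replace by $1$ all occurrences which have no descendant in $s$. Each term keeps at most $m$ occurrences, and the new first term is obtained from $t$ by steps $\phi\to1$. Every step remains an application of the same rule, except that a duplication must now be followed by steps $\phi\to1$. Hence, after the initial steps, at most $2m$ occurrences of generators are ever needed.

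Read from left to right, the rules (d) shorten terms and are confluent. A term which is reduced for them and has $k\geq1$ occurrences of generators has fewer than $4k$ symbols. For $k=0$ it is $1$. In each step of the derivation, reduce separately the terms substituted into the rule and the surrounding context, whose hole is treated as a generator. This gives an application of the same rule with $O(m+1)$ symbols. By confluence, its result has the same reduced form as the starting term of the next shortened step. So the two are connected by rules (d) through terms with $O(m+1)$ symbols.

Thus a derivation can be guessed step by step, using terms with $O(|t|+|s|)$ symbols. Savitch's theorem completes the proof.
\end{proof}

\subsection{Three Operators}

We use the theorem of Maier \cite{maier} that the following problem is NP-complete: given finitely many words over a two-letter alphabet and a number $\ell$, decide whether the words have a common subsequence of length $\ell$.

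\begin{lemma} \label{nphard}
Validity of pure identities is NP-hard for every $n\geq3$.
\end{lemma}

\begin{proof}
Additional operators may be interpreted by the identity map, so let $n=3$. Take the alphabet $\{1,2\}$, and assume that $\ell$ does not exceed the lengths of the given words. With generators $y,z$ and $x_S$ for $\emptyset\neq S\subseteq\{0,1,2\}$, put
\begin{align*}
t&=\eps_1y\cdot\eps_3z\cdot\prod_{i=0}^2\eps_2\Big(\prod_{S\ni i}x_S\Big),\\
k_S&=\eps_2\big(\eps_3(\eps_2y\cdot\eps_1x_S)\cdot\eps_1(\eps_2z\cdot\eps_3x_S)\big),\\
f_S(\phi)&=\eps_1\big(k_S\cdot\eps_3(k_{\{0\}}\cdot\phi)\big).
\end{align*}
For a given word $w=w_1w_2\ldots$, let $s_w$ result from $\eps_1z$ by applying $f_{\{0,w_1\}}$, $f_{\{0,w_2\}},\ldots$ in turn. Let $s_*$ result from $\eps_1z$ by applying $f_{\{1,2\}}$ exactly $\ell$ times. Put $s=\eps_1\eps_2\eps_3(s_*\cdot\prod_w s_w)$. We claim that $t\vdash s$ is valid iff there is a common subsequence of length $\ell$. For a word $v$, let $v0$ mean $v$.

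Suppose there is such a subsequence, and let $u\in t$ in a commutative frame. There are points $u_y\in y$, $u_z\in z$ and $u_i\in\bigcap_{S\ni i}x_S$ related to $u$ by $\Theta_1$, $\Theta_3$ and $\Theta_2$ respectively. Commutativity gives points $p_i,q_i,r_i$ with
\[
u_y\rel2p_i\rel1u_i,\qquad u_z\rel2q_i\rel3u_i,\qquad p_i\rel3r_i\rel1q_i .
\]
For $i\in S$, the $\Theta_2$-class of $r_i$ lies in $k_S$. All $r_i$ lie in the $\Theta_2\star\Theta_3$-class of $u_y$ and in the $\Theta_1\star\Theta_2$-class of $u_z$. In the latter class we define a point $o_v$ for every word $v$, beginning with $u_z$ for the empty word. Given $o_v$, choose $o'$ and then $o_{v1},o_{v2}$ with
\[
o_v\rel1o'\rel2r_0,\qquad o'\rel3o_{vi}\rel2r_i .
\]
If $\phi$ is $\Theta_1$-saturated and contains $o_v$, then $o'\in k_{\{0\}}\cdot\phi$. Hence $f_S(\phi)$ contains $o_{vi}$ for every $i\in S$, including the case $i=0$. For a common subsequence $v$ of length $\ell$ we get $o_v\in s_*\cdot\prod_ws_w$, and therefore $u\in s$. By Theorem \ref{rep}, the entailment is valid.

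For the converse we build a frame of triples, where $\Theta_c$ means \emph{agreement} in position $c$. Start with the following triples, for $i,j\in\{0,1,2\}$ and all words $v$. Different capital symbols are distinct from each other and from all words, and $\lambda$ is the empty word.
\[
\begin{array}{lll}
u=(A,B,C),& u_y=(A,B_y,C_y),& u_z=(\lambda,B_z,C),\\
u_i=(A_i,B,C_i),& p_i=(A_i,B_y,C'_i),& q_i=(A'_i,B_z,C_i),\\
(A'_i,E_i,C'_j),& (vi,E_i,D_v).&
\end{array}
\]
Whenever two symbols from different positions lie in no common triple, add a triple containing them and a new third symbol. In the limit, any two of the relations have the full relation as their product, so the frame is commutative. No pair from an initial triple occurs in an added one.

Put $y=\{u_y\}$, $z=\{u_z\}$ and $x_S=\{u_i:i\in S\}$. Then $u\in t$. The two inner combinations in $k_S$ are $\{p_i:i\in S\}$ and $\{q_i:i\in S\}$. So $k_S$ consists of the triples with second entry $E_i$ for some $i\in S$. For a set $W$ of words, let $[W]$ consist of the triples with first entry in $W$. Then $\eps_1z=[\{\lambda\}]$ and
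\[
f_S([W])=[\{vi: v\in W,\ i\in S\}].
\]
Thus $s_w$ corresponds to the subsequences of $w$, and $s_*$ to the words of length $\ell$. If no word belongs to all these sets, then $s$ is empty and $t\vdash s$ fails.
\end{proof}

\begin{theorem} \label{three}
For $n=3$, validity of pure identities is NP-complete.
\end{theorem}

\begin{proof}
It remains to show that validity of $t\vdash s$ is in NP. A \emph{certificate} is a frame extending $F(t)$ by a list of at most $|s|$ unlabelled points, each assigned a tuple of vertices of $t$, such that:
\begin{enumerate}
\item the tuples of $\Theta_c$-related points agree outside colour $c$;
\item each listed point is, for some $c$, not $\Theta_c$-related to any earlier point, the nodes of $t$ counting as earlier;
\item $s$ has a match at the root.
\end{enumerate}
These conditions can be checked in polynomial time.

Suppose $t\vdash s$ is valid. Starting from $F(t)$, add for every configuration $p\rel{c}q\rel{d}r$ with $c\neq d$ a new point. Put it in the $\Theta_d$-class of $p$, in the $\Theta_c$-class of $r$, and in a new class of the third relation. Its tuple is that of $r$, with the vertex of colour $c$ taken from $p$. No classes are merged, and repeating the process gives a commutative frame. So $s$ has a match at the root. The new points in this match, in order of creation, give a certificate.

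Conversely, take a certificate and a match $h$ of $t$ in a commutative frame. For a vertex $v$ of colour $c$, the nodes whose tuples contain $v$ are mapped into a single class $[v]$ of the product of the two relations other than $\Theta_c$. All these classes lie in one connected component. We extend $h$ along the list, preserving the relations and mapping each point into the classes of its three vertices.

Let $p$ be the next point, with tuple $(v_1,v_2,v_3)$, and say $c=3$ in condition 2. If $p$ is $\Theta_1$-related to an earlier point $q$, let $X$ be the $\Theta_1$-class of $h(q)$. It lies in $[v_2]\cap[v_3]$. Otherwise let $X$ be any $\Theta_1$-class in this intersection, which is nonempty by commutativity. Choose a $\Theta_2$-class $Y\subseteq[v_1]\cap[v_3]$ in the same way. Both $X$ and $Y$ lie in the $\Theta_1\star\Theta_2$-class $[v_3]$, so we can pick $h(p)\in X\cap Y$. At the end, $h$ carries the match of $s$ to the given frame. By Theorem \ref{rep}, $t\vdash s$ is valid.
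\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Identities from Tree Decompositions} \label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Terms of a Coloured Graph}

Let $G$ be a finite graph without isolated vertices, properly coloured with colours from $1,\ldots,n$. A set of vertices is \emph{rainbow} if its members have distinct colours. A \emph{decomposition} of $G$ is a finite tree with a set $B_i$ of vertices, its \emph{bag}, at each node $i$. Every edge of $G$ must lie in a bag, and the bags containing a given vertex must form a subtree. The intersections of adjacent bags are the \emph{adhesions}. A decomposition is \emph{rainbow} if all its bags are. We say that $D$ \emph{refines} $D'$ if every bag of $D$ lies in a bag of $D'$.

Joining all pairs of vertices which share a bag of $D$ gives a chordal graph $T(D)\supseteq G$. By the Helly property of subtrees, each of its cliques lies in a bag. We also need a lemma of \cite{rtl}: if $T\subsetneq T'$ are chordal graphs on the same vertices, then some edge of $T'$ outside $T$ can be deleted from $T'$ so that the result is chordal.

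For a rainbow set $S$, let $\eps^S$ be the composite of the $\eps_c$ whose colour does \emph{not} occur in $S$. In a commutative frame, let $\Theta^S$ be the corresponding product of relations. Empty composites are identities. Take a generator $x_e$ for each edge $e$ of $G$. Given a rainbow decomposition $D$, choose a root and assign each edge of $G$ to a bag containing it. Define
\[
t_i=\prod_{e\text{ assigned to }i}\eps^ex_e\ \cdot\prod_{k\text{ child of }i}\eps^{B_i\cap B_k}t_k,
\qquad t_D=\eps^{\emptyset}t_{\rm root}.
\]
This is the usual collection of messages along a join tree \cite{kohlas03}, where vertices of the same colour reuse one variable.

\begin{lemma} \label{equal}
Let $D,D'$ be rainbow decompositions of $G$. Then $t_D=t_{D'}$ holds in all multivariate algebras. If $D$ refines $D'$, it holds in all $n$-algebras.
\end{lemma}

\begin{proof}
By Theorem \ref{rep} we may work in a commutative frame. A \emph{realization} of a properly coloured chordal graph $T\supseteq G$ assigns to each clique $K$, including the empty one, a $\Theta^K$-class $\rho(K)$. We require that $\rho(K)\subseteq\rho(K')$ for $K'\subseteq K$, and that $\rho(e)$ meets $x_e$ for every edge $e$ of $G$.

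We have $u\in t_D$ iff $T(D)$ has a realization with $u\in\rho(\emptyset)$. Indeed, $u\in t_D$ means that there are points $u_i$ in the $\Theta^\emptyset$-class of $u$ such that adjacent nodes $i,k$ get $\Theta^{B_i\cap B_k}$-related points, and $u_i\in\eps^ex_e$ whenever $e$ is assigned to $i$. The bags containing a clique $K$ form a nonempty subtree, so their points determine one $\Theta^K$-class. Conversely, a realization yields such points by choosing $u_i\in\rho(B_i)$.

In a multivariate frame, a realization is just an assignment of values to the vertices of $G$ such that the values on each edge $e$ extend to a tuple in $x_e$. This does not depend on $T$, which proves the first claim.

For the second, note that $T(D)\subseteq T(D')$. Realizations restrict to smaller graphs. By the lemma of \cite{rtl}, it remains to extend a realization $\rho$ of $T$ to a properly coloured chordal graph with one more edge $vw$. The common neighbours of $v$ and $w$ form a clique $K$, since $T$ has no induced $4$-cycle. The set $K\cup\{v,w\}$ is rainbow, so
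\[
\Theta^{K\cup\{v\}}\star\Theta^{K\cup\{w\}}=\Theta^K .
\]
Hence the classes $\rho(K\cup\{v\})$ and $\rho(K\cup\{w\})$, which both lie in $\rho(K)$, have a common point. Every new clique is a subset of $K\cup\{v,w\}$, and we assign to it the class of this point.
\end{proof}

\begin{lemma} \label{natural}
There is an injective colour-preserving map from the vertices of $G$ to the vertices of $t_D$ which sends each bag of $D$ into the tuple of a node, and each edge $e$ into the tuple of the node labelled $x_e$.
\end{lemma}

\begin{proof}
Send $v\in B_i$ to the vertex of its colour in the tuple at the root of $t_i$. For adjacent $i,k$, the path between the roots of $t_i$ and $t_k$ contains a $c$-edge iff the colour $c$ is missing from $B_i\cap B_k$. So the map is well defined. It is injective because the colour of $v$ is missing from every adhesion through which one leaves the subtree of bags containing $v$. The claim on edges follows from the definition of $\eps^e$.
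\end{proof}

\subsection{Encoding Words}

Let $\Gamma=\{1,\ldots,r\}$ be an alphabet and $\Pi\subseteq\Gamma^2$ a set of \emph{forbidden pairs}. A word is \emph{legal} if no two consecutive letters form a forbidden pair. Two legal words are \emph{equivalent} if one can be turned into the other by changing one letter at a time, all intermediate words being legal. The source of hardness is the theorem on $H$-word reachability in \cite{wrochna}.

\begin{theorem}[Wrochna] \label{words}
There are fixed $\Gamma$ and $\Pi$ for which it is PSPACE-complete to decide whether two legal words of the same length are equivalent.
\end{theorem}

Fix these $\Gamma$ and $\Pi$, and put
\[
n_0=3+r+4|\Pi| .
\]
From now on $n\geq n_0$. We name three \emph{spine colours}, one colour for each letter, and four colours $(ab,{\rm out},j)$, $(ab,{\rm in},j)$ for each $ab\in\Pi$, where $j$ is read modulo $2$. Equal colours will prevent certain vertices from sharing a bag. This device is familiar from hardness proofs for triangulating coloured graphs \cite{bfw}.

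\bigskip

{\em The graph}

\smallskip

Let $m\geq1$ be a word length and let $N\geq n+2$. The graph $G=G(m,N)$ has three parts.

The \emph{spine} has vertices $p_0,\ldots,p_{mN+1}$, coloured cyclically with the spine colours. Two of them are adjacent if their indices differ by $1$ or $2$. For $0\leq j\leq m$, the pair $Q_j=\{p_{jN},p_{jN+1}\}$ is a \emph{pole}. For $1\leq j\leq m$, \emph{stretch $j$} consists of the $N+2$ spine vertices from $Q_{j-1}$ to $Q_j$ inclusive.

For each stretch $j$ and letter $a$ there is a \emph{block} $L^j_a$. It has one vertex with the colour of $a$, one of colour $(ab,{\rm out},j)$ for each $ab\in\Pi$, and one of colour $(ba,{\rm in},j)$ for each $ba\in\Pi$. Consecutive sets in the sequence
\[
Q_{j-1},\ L^j_1,\ \ldots,\ L^j_r,\ Q_j
\]
are completely joined. We write $L^j_{[a,b]}=L^j_a\cup\cdots\cup L^j_b$. Note that $L^j_{[1,r]}$ is rainbow.

For $1\leq j<m$ and $ab\in\Pi$ there is a \emph{link} $(j,ab)$. It consists of two adjacent vertices $\alpha$ and $\beta$, of colours $(ab,{\rm out},j)$ and $(ab,{\rm in},j+1)$. The vertex $\alpha$ is joined to both vertices of $Q_{j-1}$, and $\beta$ to both vertices of $Q_{j+1}$. Thus $\alpha$ shares its colour with a vertex of $L^j_a$, and $\beta$ with a vertex of $L^{j+1}_b$.

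\bigskip

{\em The decomposition of a word}

\smallskip

Let $w$ be a legal word of length $m$. A \emph{holding} for $w$ is a set $H$ of link vertices which meets every link, subject to the following rule. For the link $(j,ab)$, it may contain $\alpha$ only if $w_j\neq a$, and $\beta$ only if $w_{j+1}\neq b$. A holding exists because $w$ is legal.

The decomposition $D(w,H)$ has a main path, with one bag for each triple of consecutive spine vertices. Each triple lies in exactly one stretch $j$. Its bag consists of the triple, the block $L^j_{w_j}$, and the vertices of $H$ in the links with index $j-1$ or $j$. We attach the following leaves:
\begin{enumerate}
\item $Q_{j-1}\cup L^j_{[1,w_j]}$ to the first bag of stretch $j$, and $L^j_{[w_j,r]}\cup Q_j$ to its last bag;
\item for a link with index $j$ and $\alpha\notin H$, the bag $Q_{j-1}\cup\{\alpha,\beta\}$ to the first bag of stretch $j$;
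\item for a link with index $j$ and $\beta\notin H$, the bag $Q_{j+1}\cup\{\alpha,\beta\}$ to the last bag of stretch $j+1$.
\end{enumerate}
This is a decomposition of $G$. The vertices of the links with indices $j-1$ and $j$ have pairwise distinct colours, and the rule for holdings excludes a conflict with $L^j_{w_j}$. So the decomposition is rainbow. Let $t_w$ be its term, for some choice of $H$. For fixed $n$ and $N$, it can be computed from $w$ in polynomial time.

\begin{proposition} \label{yes}
If $w$ and $w'$ are equivalent, then $t_w=t_{w'}$ holds in all $n$-algebras.
\end{proposition}

\begin{proof}
We use Lemma \ref{equal} repeatedly. If $H,H'$ are holdings for $w$, so is $H\cup H'$, and both $D(w,H)$ and $D(w,H')$ refine $D(w,H\cup H')$. Hence the choice of holding is immaterial.

We may assume that the words differ only at position $j$, where $w_j=a<a'=w'_j$. They have a common holding $H$. Indeed, a link concerns two consecutive positions, and the words differ in at most one of them. If both vertices of the link were excluded, its forbidden pair would occur in one of the words.

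Form $D^+$ from $D(w,H)$ by putting both $L^j_a$ and $L^j_{a'}$ into the main bags of stretch $j$, and replacing its two leaves of the first kind by
\[
Q_{j-1}\cup L^j_{[1,a]},\qquad L^j_{[a,a']},\qquad L^j_{[a',r]}\cup Q_j .
\]
The first of these is attached to the first bag of the stretch, and the others to its last bag. Since $H$ is a common holding, $D^+$ is rainbow.

Form $D^-$ from $D(w,H)$ by replacing the leaf $L^j_{[a,r]}\cup Q_j$ with the bag $L^j_a\cup L^j_{a'}\cup Q_j$, to which we attach the leaves $L^j_{[a,a']}$ and $L^j_{[a',r]}\cup Q_j$. Then $D^-$ is a rainbow decomposition which refines both $D(w,H)$ and $D^+$. Hence $t_w=t_{D^+}$. The symmetric construction at $Q_{j-1}$ gives $t_{w'}=t_{D^+}$.
\end{proof}

\subsection{Reading Words from Decompositions}

For the converse we need an invariant which tolerates bags that are not rainbow. Call a decomposition of $G(m,N)$ \emph{bounded} if all its bags have at most $N$ vertices and all its adhesions are rainbow. Every rainbow decomposition is bounded.

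An oriented edge of the tree has two \emph{sides} $(X,Y)$, the unions of the bags behind it and ahead of it. Its adhesion is $X\cap Y$, and no edge of $G$ joins $X\setminus Y$ to $Y\setminus X$. The oriented edge is a \emph{$j$-cut} if $Q_{j-1}$ meets $X\setminus Y$ and $Q_j$ meets $Y\setminus X$. A $j$-cut \emph{shows} the letter $a$ if its adhesion contains $L^j_a$. A decomposition \emph{shows} a word $w$ if, for every $j$, some $j$-cut shows $w_j$.

\begin{lemma} \label{cuts}
A bounded decomposition has a $j$-cut for every $j$, and every $j$-cut shows a letter.
\end{lemma}

\begin{proof}
Suppose there is no $j$-cut. Then each vertex of $Q_{j-1}$ shares a bag with each vertex of $Q_j$. As the poles are edges, the Helly property gives a bag $B$ containing both poles. Since $|B|\leq N$, some vertex of stretch $j$ lies outside $B$. Let $Z$ be its component in the spine with $B$ deleted. Then $Z$ lies strictly between the two poles. The two spine vertices before the first vertex of $Z$, and the two after its last vertex, belong to $B$ and have neighbours in $Z$.

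Since $Z$ is connected and avoids $B$, all bags meeting $Z$ lie beyond a single tree edge at $B$. The adhesion of this edge contains those four spine vertices. But there are only three spine colours, a contradiction.

If a $j$-cut showed no letter, we could pick a vertex outside its adhesion in every block $L^j_a$. Together with suitable pole vertices, these would form a path from $X\setminus Y$ to $Y\setminus X$ avoiding $X\cap Y$.
\end{proof}

\begin{lemma} \label{legal}
The words shown by a bounded decomposition are legal and pairwise equivalent.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a $j$-cut, and choose $x\in Q_{j-1}\setminus Y$ and $y\in Q_j\setminus X$. The adhesion contains two consecutive spine vertices between $x$ and $y$. Being rainbow, it contains at most one more spine vertex. The parts of the spine before and after that pair remain connected when one vertex is deleted. Hence every pole $Q_i$ with $i<j$ meets $X\setminus Y$, and every pole with $i\geq j$ meets $Y\setminus X$. As poles are edges, the former lie in $X$ and the latter in $Y$.

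Let $(X',Y')$ be a $(j+1)$-cut. For any two edges of a tree, some side of the first lies in some side of the second. The pole $Q_{j-1}$ rules out $X\subseteq Y'$, the pole $Q_j$ rules out $Y\subseteq Y'$, and the pole $Q_{j+1}$ rules out $Y\subseteq X'$. Therefore $X\subseteq X'$.

Suppose the two cuts show letters $a$ and $b$ with $ab\in\Pi$, and consider the link $(j,ab)$. The adhesion $X\cap Y$ is rainbow and contains $L^j_a$, so it omits $\alpha$. As $\alpha$ is adjacent to $x$, it lies in $X\setminus Y$. Thus $\beta\in X\subseteq X'$. In the same way $X'\cap Y'$ omits $\beta$, and $\beta$ has a neighbour in $Y'\setminus X'$. So $\beta\notin X'$, a contradiction.

Hence all shown words are legal. They form a Cartesian product of sets of letters, so one passes between any two of them by single changes within this product.
\end{proof}

For a bounded decomposition $D$, let $[D]$ be the equivalence class containing the words it shows. The edge between the first two main bags of stretch $j$ in $D(w,H)$ is a $j$-cut showing $w_j$. So $[D(w,H)]$ is the class $[w]$ of $w$.

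\begin{lemma} \label{refine}
If $D$ and $D'$ are bounded and $D$ refines $D'$, then $[D]=[D']$.
\end{lemma}

\begin{proof}
Take a $j$-cut $(X,Y)$ of $D'$, with $x\in Q_{j-1}\setminus Y$ and $y\in Q_j\setminus X$. In $D$, follow a path from a bag containing $x$ to a bag containing $y$. Each bag on it lies in $X$ or in $Y$. The first lies only in $X$, and the last only in $Y$. So some edge of the path leads from a bag inside $X$ to a bag inside $Y$. Its adhesion lies in $X\cap Y$ and therefore omits $x$ and $y$. This edge is a $j$-cut of $D$, and any letter it shows is also shown by $(X,Y)$. Doing this for every $j$ gives a word shown by both decompositions.
\end{proof}

\subsection{A Separating Frame}

Fix a legal word $w$ of length $m$. We construct an $N$-regular frame in which $t_w$ is nonempty, while $t_{w'}$ is empty for every legal word $w'$ of length $m$ outside $[w]$.

\bigskip

{\em Construction of the frame}

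\smallskip

We build finite frames $F_k$ with families $\mathcal G_k$ of grids. Let $F_0=F(t_w)$, and let $\mathcal G_0$ consist of a one-tuple grid for each of its points. The generators keep their values from $F_0$ throughout.

At step $k$ take a grid $g\in\mathcal G_k$ with fewer than $N$ vertices, a tuple $\tau$ of $g$, a colour $c$, and a point $u\rel{c}g(\tau)$. Extend $g$ to $g^+$ by a new vertex $v$ of colour $c$. Send $\tau[v]$ to $u$, and send all other tuples containing $v$ to distinct new points. Call these latter tuples and points \emph{fresh}. In $F_{k+1}$, let each $\Theta_d$ be generated by the old relation and the images of the $d$-lines of $g^+$. Form $\mathcal G_{k+1}$ by adding $g^+$ and a one-tuple grid for each fresh point.

The old points on any $d$-line of $g^+$ are already $\Theta_d$-related. For $d=c$ this holds by the choice of $u$. For $d\neq c$, the line lies in $g$ or has at most one tuple which is not fresh. Moreover, a fresh point comes from only one $d$-line. We conclude:
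\begin{enumerate}
\item[(F1)] no two old classes are merged;
\item[(F2)] the image of a $d$-line consisting of fresh tuples is a whole $\Theta_d$-class of $F_{k+1}$.
\end{enumerate}

Arrange the steps so that every possible choice is eventually treated, and let $F$ be the union of the frames. It is commutative. Indeed, given $p\rel{c}q\rel{d}r$ with $c\neq d$, extend the one-tuple grid at $q$ first by $p$ and then by $r$. This is possible as $N\geq n+2$. The tuple containing both new vertices gives a point $q'$ with $p\rel{d}q'\rel{c}r$. The frame is connected because $F_0$ comes from a tree and every fresh point is related to an old one. Thus $F$ is $N$-regular.

\bigskip

{\em Covers}

\smallskip

To control the matches in $F$, we undo its construction step by step. The intermediate objects are trees of grids.

A \emph{$k$-cover} is a finite tree with a grid from $\mathcal G_k$ at each node. Each edge carries a colour $d$ and a $d$-line in the grid at each end, and these two lines must be mapped into the same $\Theta_d$-class of $F_k$. To obtain the \emph{vertices} of the cover, take disjoint copies of the vertex sets of its grids. Along each edge identify, colour by colour, the $n-1$ vertices determining the two lines. Since we glue along a tree, the vertex sets of the nodes become the bags of a tree decomposition. The bags have at most $N$ vertices, and the adhesions are rainbow. A tuple of a node is \emph{labelled} $x_e$ if its image lies in the value of $x_e$.

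A vertex of the cover \emph{plays} the vertex $v$ of $G$ if it has the colour of $v$ and lies in a tuple labelled $x_e$ for some edge $e$ at $v$. A \emph{copy} of $G$ is a colour-preserving map $f$ from the vertices of $G$ to those of the cover which sends every edge $e$ into a tuple labelled $x_e$. The preimages of the bags then form a decomposition $D_f$ of $G$. If no vertex plays two different vertices of $G$, then every copy $f$ is injective, since $f(v)$ plays $v$. In that case $D_f$ is bounded.

\begin{definition}
A cover is {\em good} if none of its vertices plays two different vertices of $G$, and $[D_f]=[w]$ for every copy $f$.
\end{definition}

A \emph{map} between covers is a colour-preserving map of vertices which sends every bag into a bag, and every tuple labelled $x_e$ to a tuple labelled $x_e$.

\begin{lemma} \label{maps}
Let $h:C\to C'$ be a map of covers. If $C'$ is good, so is $C$. If $h$ is bijective on vertices and on the tuples with each label, the converse holds as well.
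\end{lemma}

\begin{proof}
If a vertex plays $v$, so does its image. If $f$ is a copy in $C$, then $h\circ f$ is a copy in $C'$, and $D_f$ refines $D_{h\circ f}$. Now apply Lemma \ref{refine}. In the bijective case, corresponding vertices play the same vertices of $G$, and every copy in $C'$ has the form $h\circ f$.
\end{proof}

\begin{lemma} \label{good}
Every $k$-cover is good.
\end{lemma}

\begin{proof}
We use induction on $k$. The tree of $t_w$, with one-tuple grids at its nodes, is a $0$-cover $C_0$. Its vertices are those of $t_w$. Each generator labels exactly one node. Hence the only vertex playing $v$ is its image under the injection $f$ of Lemma \ref{natural}, and $f$ is the only copy. Since $D(w,H)$ refines $D_f$, Lemma \ref{refine} shows that $C_0$ is good. The tuples of $\Theta_d$-related nodes of $t_w$ agree outside colour $d$. So every $0$-cover maps to $C_0$, and is good by Lemma \ref{maps}.

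Now let $C$ be a $(k+1)$-cover, and use the notation of step $k$. We change $C$ in three stages.

First, replace each one-tuple grid at a fresh point by a copy of $g^+$. The edges at this node now use the lines through the fresh tuple of that point. The old cover maps to the new one.

Second, suppose an edge uses a line of $g^+$ consisting of fresh tuples. By (F2), the other end also carries $g^+$ and uses the same line. Contract the edge, identifying the two copies of $g^+$ and keeping the data of all other edges. Again the old cover maps to the new one. After finitely many contractions we have a cover $C'$ in which every line of $g^+$ used by an edge contains a tuple that is not fresh.

Third, split each node carrying $g^+$ into a node carrying $g$ and a node carrying the one-tuple grid at $u$, the latter taking the place of $\tau[v]$. Join them by an edge of colour $c$, using the line through $\tau$. Reattach each former edge to one of the two nodes which contains a tuple of its line, using the line through that tuple. The same $n-1$ vertices are glued as before. By (F1), the result is a $k$-cover $C''$.

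Fresh tuples have no labels. So $C''$ has the same vertices and labelled tuples as $C'$, and the identity is a map $C''\to C'$. By induction $C''$ is good. By the two parts of Lemma \ref{maps}, first $C'$ and then $C$ are good.
\end{proof}

\begin{proposition} \label{no}
If the legal words $w,w'$ of length $m$ are not equivalent, then $t_w\vdash t_{w'}$ fails in $P(F)$ for an $N$-regular frame $F$.
\end{proposition}

\begin{proof}
Take the frame just constructed. The root of $F_0$ lies in $t_w$. Suppose $t_{w'}$ has a match in $F$. It is already a match in some $F_k$, and it turns the tree of $t_{w'}$ into a $k$-cover with one-tuple grids. Lemma \ref{natural} gives a copy $f$ in this cover such that the decomposition $D(w',H')$ defining $t_{w'}$ refines $D_f$. Lemmas \ref{good} and \ref{refine} yield $[w]=[D_f]=[w']$, a contradiction.
\end{proof}

\subsection{The Complexity of Finite Axiomatizations}

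\begin{theorem}[Main Theorem] \label{main}
Let $n\geq n_0$. Consider plain, distributive or Boolean $n$-algebras, and let $\Sigma$ be any finite set of first-order sentences in their signature which hold in all subalgebras of multivariate algebras. Then it is PSPACE-hard to decide whether a pure identity holds in all such $n$-algebras satisfying $\Sigma$.

This is so even for identities which hold in all multivariate algebras and in which every generator occurs exactly once on each side.
\end{theorem}

\begin{proof}
By Lemma \ref{sound} choose $N\geq n+2$ such that $P(F)$ satisfies $\Sigma$ for every $N$-regular frame $F$. Given legal words $w,w'$ of length $m$, form the identity $t_w=t_{w'}$ over the graph $G(m,N)$. This takes polynomial time. Every generator occurs once on each side, and by Lemma \ref{equal} the identity holds in all multivariate algebras.

If the words are equivalent, it holds in all $n$-algebras by Proposition \ref{yes}. If they are not, it fails in a model of $\Sigma$ by Proposition \ref{no}. Theorem \ref{words} completes the proof.
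\end{proof}

Taking $\Sigma$ empty and collecting Proposition \ref{multi}, Corollary \ref{two} and the results of Section \ref{sec:deciding}, we obtain the following picture of the word problem for free algebras.

\begin{corollary} \label{table}
The equational theories of commutative information algebras and of distributive information algebras are PSPACE-complete. For pure identities in a fixed number $n$ of operators, validity is

(i) decidable in polynomial time for $n\leq2$,

(ii) NP-complete for $n=3$,

(iii) NP-hard and in PSPACE for $3<n<n_0$,

(iv) PSPACE-complete for $n\geq n_0$.
\end{corollary}

By (ii), Theorem \ref{main} does not extend to $n=3$ unless ${\rm NP}={\rm PSPACE}$.

Finally, read $\eps_c$ as a modal diamond. Then pure entailments are the strictly positive implications. The logic of the commutative frames is the commutator $[{\bf S5},\ldots,{\bf S5}]$, and that of the multivariate frames is the product ${\bf S5}^n$. Finitely many modal axioms from ${\bf S5}^n$ translate into finitely many sound Boolean identities. Propositions \ref{yes} and \ref{no} apply to the single implication from $t_w$ to $t_{w'}$, so we have

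\begin{corollary} \label{modal}
For $n\geq n_0$, every finitely axiomatizable normal $n$-modal logic between $[{\bf S5},\ldots,{\bf S5}]$ and ${\bf S5}^n$ has a PSPACE-hard strictly positive fragment. The strictly positive fragment of ${\bf S5}^n$ itself is decidable in polynomial time.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We compared abstract information algebras with multivariate ones through their laws for combination and extraction. With two operators the laws coincide and are easy to recognize. For every fixed number of operators the multivariate laws remain easy. The abstract ones become NP-complete at three operators, and PSPACE-complete from some fixed number on.

The last fact does not depend on the choice of axioms. Any finite collection of sound axioms holds in the frames which imitate a product for sufficiently many steps. Such frames still distinguish join trees which differ along long stretches and cannot be connected by local changes. So, for large $n$, every finite sound extension of the axioms inherits a PSPACE-hard problem that is absent from the algebras it describes.

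Two questions are left open. One is the least number of operators for which the word problem is PSPACE-complete. The other is whether, with three operators, every finite sound extension of the axioms has an NP-hard set of pure identities.

\end{document}
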